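# A SHORT PROOF OF THE LOCAL CONVERGENCE OF NONLINEAR SUCCESSIVE OVERRELAXATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Brown and Dennis [1, Theorem 1] showed that nonlinear successive overrelaxation converges locally to a zero of a $C^1$ mapping, provided that the linear overrelaxation matrix of the Jacobian at that zero exists and has spectral radius less than one. This note gives a short proof under the same hypotheses. We subtract the equations of the method from their linear counterparts and bound the difference in terms of the old and the new error *together*. This makes it unnecessary to solve for the new iterate, to differentiate the iteration, or to follow the growth of the error through a sweep. Besides the definitions of continuity and differentiability, the proof uses only the fact that the powers of a matrix of spectral radius less than one are bounded. The last section applies the same argument to some related methods.

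## 2. The Method and Its Linear Counterpart.

Let $\Omega_0\subset\mathbb R^N$ be open, let $F=(f_1,\dots,f_N)^T:\Omega_0\to\mathbb R^N$ be of class $C^1$, and write $f_{ij}=\partial f_i/\partial x_j$. Fix $\omega>0$. One *sweep* of nonlinear successive overrelaxation (NLSOR) takes $x=x^n$ to $y=x^{n+1}$ by computing, for $i=1,\dots,N$ in turn,

$$
y_i=x_i-\omega\,\frac{f_i(z^i)}{f_{ii}(z^i)},\qquad z^i=(y_1,\dots,y_{i-1},x_i,\dots,x_N)^T. \tag{2.1}
$$

This is also called the one-step SOR-Newton method. For its theory and that of similar iterations, see [1], [3], [4], [9] and [10].

As in the work of Ortega and Rockoff [4], we treat a sweep as an implicit relation between $x$ and $y$:

$$
f_i(z^i)+\tfrac1\omega f_{ii}(z^i)\,(y_i-x_i)=0. \tag{2.2}
$$

Let $x^*\in\Omega_0$ be a zero of $F$. Split $J=F'(x^*)$ as $L+D+U$, with $L$ strictly lower triangular, $D$ diagonal and $U$ strictly upper triangular, and put

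$$
M=L+\tfrac1\omega D,\qquad H=M^{-1}\left[\left(1-\tfrac1\omega\right)D+U\right].
$$

The matrix $H$ is the $H^*$ of [1]. It exists exactly when every $f_{ii}(x^*)$ is nonzero. The form of $z^i$ gives $(Jz^i)_i=(Ly+Dx+Ux)_i$, so for any vectors $x$ and $y$,

$$
(Jz^i)_i+\tfrac1\omega f_{ii}(x^*)\,(y_i-x_i)=\big(M(y+Hx)\big)_i . \tag{2.3}
$$

Below, $|\cdot|$ is the maximum norm and $\rho$ is the spectral radius.

## 3. Local Convergence of the Method.

**THEOREM 1** (Brown and Dennis). *Suppose that $F\in C^1(\Omega_0)$ vanishes at $x^*\in\Omega_0$, that $\omega>0$, and that $H$ exists with $\rho(H)<1$. Then NLSOR is well defined and converges to $x^*$ from every $x^0$ in some open neighborhood $\Omega_1\subset\Omega_0$ of $x^*$. Indeed, given $\theta\in(\rho(H),1)$, one can choose $\Omega_1$ and a norm so that $\|x^n-x^*\|\le\theta^n\|x^0-x^*\|$ for all $n$.*

*Proof.* Translate so that $x^*=0$, and fix $q\in(\rho(H),\theta)$. The powers of $H/q$ are bounded, so $\|v\|=\sup_{k\ge0}|(H/q)^kv|$ is a norm, and for some constant $C$,

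$$
|v|\le\|v\|\le C|v|,\qquad \|Hv\|\le q\|v\|.
$$

Each of the $N$ coordinate updates in (2.1) is defined near $0$, is continuous, and fixes $0$. Hence the sweep is defined for small $x$, and every $z^i\to0$ as $x\to0$.

Put $s=\|x\|+\|y\|$. Then $|y_i-x_i|\le s$. Also $|z^i|\le s$, because each coordinate of $z^i$ is a coordinate of $x$ or of $y$. Subtracting (2.2) from (2.3) therefore gives

$$
\big(M(y+Hx)\big)_i=\big[(Jz^i)_i-f_i(z^i)\big]+\tfrac1\omega\big[f_{ii}(0)-f_{ii}(z^i)\big](y_i-x_i)=o(s) \tag{3.1}
$$

as $x\to0$, since the first bracket is $o(|z^i|)$ by the definition of $J$ and the second tends to $0$ by continuity. Multiplying by the fixed matrix $M^{-1}$, we get $\|y+Hx\|=o(s)$.

Choose $\varepsilon\in(0,1)$ with $(q+\varepsilon)/(1-\varepsilon)\le\theta$. For all $x$ in a small enough ball $\Omega_1=\{x:\|x\|<r\}$,

$$
\|y\|\le\|Hx\|+\|y+Hx\|\le q\|x\|+\varepsilon\big(\|x\|+\|y\|\big). \tag{3.2}
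$$

Moving $\varepsilon\|y\|$ to the left yields $\|y\|\le\theta\|x\|$. Thus the sweep maps $\Omega_1$ into itself, and $\|x^n\|\le\theta^n\|x^0\|$ whenever $x^0\in\Omega_1$. ∎

**COROLLARY** ([1]). *Suppose that $F\in C^1(\Omega_0)$ vanishes at $x^*\in\Omega_0$ and that $J$ is symmetric and positive definite. Then NLSOR converges locally to $x^*$ for each $\omega\in(0,2)$.*

*Proof.* The linear SOR iteration matrix of $J$ is $-H$. By the Ostrowski–Reich theorem [8, Chapter 3], it has spectral radius less than one when $J$ is symmetric positive definite and $0<\omega<2$. ∎

**REMARK 1.** The proof in [1] applies the mean value theorem twice to express a sweep through variable matrices. It bounds the intermediate points by an induction involving Lipschitz constants and a lower bound for the denominators on a compact ball. It then uses the continuity of a variable inverse matrix and nested balls in two norms. None of these steps is needed above.

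The usual shorter approach to iterations of this kind goes through Ostrowski's theorem [3, §10.1]: a fixed point is attracting if the map is differentiable there with a derivative of spectral radius less than one. See [3, §10.3], and [5], [6] for recent instances. For Theorem 1 that approach has three parts.

1. One shows that the sweep is differentiable at $x^*$. The denominators $f_{ii}$ are merely continuous, so neither the quotient rule nor the $C^1$ implicit function theorem applies directly, and a separate lemma is needed (compare [3, §10.2]).
2. One identifies the derivative with $-H$. The chain rule delivers it as a product of $N$ matrices or as the solution of a triangular recursion.
3. One proves or cites Ostrowski's theorem.

The first and last paragraphs of our proof amount to the work of part 3 alone. Parts 1 and 2 are replaced by the subtraction (3.1). This is possible because the remainder is allowed to involve $\|y\|$, so that not even the bound $y=O(\|x\|)$ has to be known in advance.

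**REMARK 2.** The individual devices are classical. Norms adapted to the spectral radius are treated in [2] and used in [1], and the supremum construction is that of Rota and Strang [7]. Absorbing a small multiple of $\|y\|$, as in (3.2), is familiar from the standard proof that an implicit function is differentiable. What is offered here is their arrangement, in which the absorption gives the contraction directly. The comparison in Remark 1 does not extend to [9] and [10], whose proofs we have not examined.

## 4. Extension to Related Methods.

For each $i$ choose a set $S_i\subset\{1,\dots,i-1\}$ and a real function $d_i$ of two vector arguments. Consider the sweep

$$
y_i=x_i-\omega\,\frac{f_i(z^i)}{d_i(x,z^i)},\qquad 
z^i_j=\begin{cases}y_j,& j\in S_i,\\ x_j,& j\notin S_i,\end{cases}
\qquad i=1,\dots,N. \tag{4.1}
$$

General classes of SOR-like iterations have been studied before, for example in [4] and [10]. The next theorem is included to show how little the preceding argument requires.

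**THEOREM 2.** *Let $\omega>0$, and let $F$ be defined near a zero $x^*$ and Fréchet differentiable at $x^*$, with derivative $J$. Let each $d_i$ be defined near $(x^*,x^*)$ and continuous at that point, with value $d_i^*\ne0$. Define $\tilde M$ by $\tilde M_{ii}=d_i^*/\omega$, $\tilde M_{ij}=J_{ij}$ for $j\in S_i$, and $\tilde M_{ij}=0$ otherwise, and put $\tilde H=\tilde M^{-1}J-I$. If $\rho(\tilde H)<\theta<1$, then for every $x^0$ sufficiently close to $x^*$ the iteration (4.1) is well defined and satisfies $\|x^n-x^*\|\le\theta^n\|x^0-x^*\|$ in a suitable fixed norm.*

*Proof.* The matrix $\tilde M$ is triangular with nonzero diagonal, hence invertible. Take $x^*=0$, and define $q$, the norm and $s$ as before, using $\tilde H$ in place of $H$. By the continuity of $f_i$ and $d_i$ at the origin, the coordinates $y_1,\dots,y_N$ are in turn defined for small $x$ and tend to $0$ with $x$. Hence $z^i\to0$, and again $|z^i|\le s$ and $|y_i-x_i|\le s$. The identity (2.3) becomes

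$$
(Jz^i)_i+\tfrac1\omega d_i^*(y_i-x_i)=\big(Jx+\tilde M(y-x)\big)_i=\big(\tilde M(y+\tilde Hx)\big)_i .
$$

Subtracting $f_i(z^i)+\frac1\omega d_i(x,z^i)(y_i-x_i)=0$ gives

$$
\big(\tilde M(y+\tilde Hx)\big)_i=\big[(Jz^i)_i-f_i(z^i)\big]+\tfrac1\omega\big[d_i^*-d_i(x,z^i)\big](y_i-x_i)=o(s).
$$

So $\|y+\tilde Hx\|=o(s)$, and the last paragraph of the proof of Theorem 1 applies with $\tilde H$ in place of $H$. ∎

**REMARK 3.** Let $F$ be $C^1$ near $x^*$, with every $f_{ii}(x^*)\neq0$, and take $d_i(x,z)=f_{ii}(x)$. If every $S_i$ is empty and $\omega=1$, then (4.1) is the method of nonlinear simultaneous displacements, and $-\tilde H$ is the Jacobi iteration matrix of $J$. If $S_i=\{1,\dots,i-1\}$, the numerators use the newest coordinates while the denominators are evaluated at the start of the sweep. This is the type of method mentioned at the end of [1]. For it $\tilde H=H$, so it converges locally under the hypotheses of Theorem 1.
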